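\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The Brownian Fluid Tandem is the Conditional Mean of Every\\
Spectrally Positive L\'evy Tandem with the Same Mean and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider fluid queues in series, the first of which receives spectrally
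positive L\'evy input with finite variance. The heavy-traffic approximation of
this network replaces the input by a Brownian motion with the same mean and
variance. We show that the two stationary workload vectors can be coupled so that
the Brownian one is exactly the conditional expectation of the true one, for any
number of nodes and at all stable loads. The approximation is therefore a lower
bound for every convex cost. When the third moment is finite, the relative mean
square error of the coupling at a node is explicit and does not depend on the
upstream service rates. We also show that each scaled workload decreases in convex
order as the nodes approach heavy traffic simultaneously. For exponential jobs and
for gamma input, the whole vector does. Finally, for a class of infinite-variance
inputs that contains Pareto jobs, the conditional mean property holds with the
$\alpha$-stable tandem in place of the Brownian one.
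\end{abstract}

\section{Introduction}
This paper is about $n$ fluid queues in series, with constant service rates
$r_1>\dots>r_n$. Work enters at the first node only, according to a L\'evy process
$J$ without negative jumps, and $\E J_1<r_n$. We compare the stationary workload
vector $\Q=(Q^{(1)},\dots,Q^{(n)})$ with its heavy-traffic approximation, at loads
that need not be close to one.

The transform of $\Q$ is known through the work of Kella and Whitt \cite{KW},
Kella \cite{Kella} and D\k{e}bicki, Dieker and Rolski \cite{DDR}; see also the
book \cite{DM}. Koops, Boxma and Mandjes \cite{KBM} used it to study two nodes
whose loads tend to one together, which they call Regime II. For input with finite
variance, the limit is the workload vector of a tandem with Brownian input.
D\k{e}bicki, Kriukov and Mandjes \cite{DKM} have recently extended this limit
theorem to tree networks, to several scales, and to inputs that are attracted to a
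stable law.

The experiments in \cite{KBM} show two things that a limit theorem does not
address. The Regime II approximation of the downstream workload is accurate
whether or not the upstream node is heavily loaded. Also, its error has a shape:
at loads $0.6$ and $0.8$, the approximate tail probability is too large up to a
certain level and too small beyond it. This is how a less variable distribution
with the same mean would look. We therefore ask whether the true network is simply
its Regime II approximation plus noise that has conditional mean zero.

For a single queue the corresponding inequality is classical. Harrison
\cite{Harrison} compared the contents of dams with L\'evy input in the convex
order, and found extremal properties of Brownian motion and of deterministic
jumps. This is the closest earlier work that we know of. It does not settle the
question for two nodes, because a downstream workload is a \emph{difference} of
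two dependent single-queue workloads. Nor can the order be inherited from the
inputs, since distinct laws with equal finite variances are never comparable in
the convex order.

\medskip
The answer turns out to be affirmative. Our results are the following.
\begin{itemize}
\item Let $J$ have finite variance, and let $\Q_B$ be the workload vector for
Brownian input with the same mean and variance. There is a coupling in which
\[
\E[\Q\mid \Q_B]=\Q_B,
\]
and one coupling serves all $n$ and all service rates
(Proposition~\ref{prop:main}). Thus $\E f(\Q_B)\le\E f(\Q)$ for every convex $f$.
If $J$ has a finite third moment, we find the mean square error exactly.
\item For two inputs with the same mean and the same finite variance, we give a
necessary and sufficient condition for the individual workloads to be ordered at
all service rates (Proposition~\ref{prop:marg}). It follows that each coordinate
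approaches its Regime II limit monotonically. We prove monotonicity of the whole
vector under a further condition, which exponential jobs satisfy, and for gamma
input (Proposition~\ref{prop:mono}).
\item The condition that orders the individual workloads does not order the
vectors, even for two nodes. Replacing all of a Poisson input by Brownian motion
lowers every convex cost, but replacing a small part of it need not
(Proposition~\ref{prop:counter}).
\item Let $J$ have no Gaussian part, and L\'evy density $y^{-1-\alpha}\ell(y)$
with $1<\alpha<2$ and $\ell$ bounded and nondecreasing. Then the conditional mean
property holds with an $\alpha$-stable tandem (Proposition~\ref{prop:stable}).
This covers Pareto jobs.
\end{itemize}

The coupling is built from the concave majorant of the input. The Poisson
description of its faces is due to Groeneboom \cite{Gro} for Brownian motion, and
we use the general form in \cite{PUB,GM}. For spectrally positive input the slopes
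can be taken from a Poisson process that does not depend on the input. The new
step is Lemma~\ref{lem:stretch}. It shows that, slope by slope, the length of a
face is a subordinator evaluated at the length of the Brownian face.

\medskip
Section~\ref{sec:model} sets up the model and the description by faces.
Section~\ref{sec:finvar} treats finite variance, and Section~\ref{sec:heavy}
treats heavy tails. Section~\ref{sec:disc} states what remains open. The facts on
completely monotone functions that we need are collected in
Appendix~\ref{app}.

\section{L\'evy driven queues}\label{sec:model}
Throughout, an \emph{input} is a non-deterministic L\'evy process $J$ with no
negative jumps and $\E|J_1|<\infty$. Its centered version $X_t=J_t-t\,\E J_1$ has
Laplace exponent
\[
\phi(s)=\log\E e^{-sX_1}
=\tfrac12\sigma_0^2s^2+\int_0^\infty(e^{-sy}-1+sy)\,\Pi(dy),\qquad s\ge0 .
\]
We write $\sigma^2=\Var J_1=\phi''(0+)\in(0,\infty]$. For $a>0$ we put
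$\phi_a(s)=as+\phi(s)$, and we let $\psi_a$ be the inverse of $\phi_a$ on
$[0,\infty)$. Primes never denote derivatives in $a$.

We abbreviate `completely monotone' to CM. A \emph{Bernstein function} is here a
continuous function on $[0,\infty)$ that vanishes at $0$ and has a CM derivative.
An example is
\begin{equation}\label{eq:phiprime}
\phi'(s)=\sigma_0^2s+\int_0^\infty(1-e^{-sy})\,y\,\Pi(dy).
\end{equation}
For integrable random vectors, $\tilde Z\cx Z$ means that
$\E f(\tilde Z)\le\E f(Z)$ for all convex $f:\mathbb{R}^n\to\mathbb{R}$.

\subsection{The tandem model}
Let $a_i=r_i-\E J_1$ be the spare capacity of node $i$, so that
$a_1>\dots>a_n>0$. The first $i$ nodes together act as one queue with rate $r_i$.
The stationary workload vector is therefore distributed as
\begin{equation}\label{eq:Q}
Q^{(i)}=M(a_i)-M(a_{i-1}),\quad i=1,\dots,n,\qquad\text{where}\quad
M(a)=\sup_{t\ge0}(X_t-at),
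\end{equation}
with $a_0=\infty$ and $M(\infty)=0$; see \cite{DDR} or \cite[Chs.~12--13]{DM}.
Networks with different inputs are always compared at the same spare capacities.

In Regime II one takes $a_i=\e\gamma_i$ for fixed $\gamma_1>\dots>\gamma_n>0$, and
lets $\e\downarrow0$. We denote the corresponding workload vector by $\Q_\e$. The
process $X^\e_t=\e X_{t/\e^2}$ satisfies
\begin{equation}\label{eq:scale}
\sup_{t\ge0}(X^\e_t-\gamma t)=\e M(\e\gamma).
\end{equation}
So $\e\Q_\e$ is the workload vector for the input $X^\e$ and the spare capacities
$\gamma_i$.

\subsection{Useful results on transforms and faces}
We rely on three known theorems. The first consists of Thms.~3.2 and 12.3 of
\cite{DM}, and the second of Thm.~VII.1 and Cor.~VII.3 of \cite{Bertoin}. The
third is Cor.~12 in the arXiv version of \cite{GM}, applied to $-X$; for diffuse
marginals it was proved in \cite{PUB}.

\begin{theorem}[Workload transforms]\label{thm:PK}
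Let $a>b>0$ and $\delta=a-b$. For $s>0$,
\[
\E e^{-sM(a)}=\frac{as}{\phi_a(s)},\qquad
\E e^{-s(M(b)-M(a))}=\frac b\delta\,\frac{\psi_a(\delta s)}{s-\psi_a(\delta s)} .
\]
In particular $\E M(a)=\sigma^2/(2a)$.
\end{theorem}

\begin{theorem}[Passage times and Kendall's identity]\label{thm:Kendall}
Let $a>0$ and $\tau_x=\inf\{t:at-X_t>x\}$. Then $\psi_a$ is a Bernstein function,
$\E e^{-q\tau_x}=e^{-x\psi_a(q)}$, and
\[
t\,\Pb(\tau_x\in dt)\,dx=x\,\Pb(at-X_t\in dx)\,dt\qquad\text{on }(0,\infty)^2 .
\]
\end{theorem}

\begin{theorem}[Concave majorant]\label{thm:faces}
The least concave majorant of $X$ on $[0,\infty)$ is distributed as the concave
piecewise linear function, started at $0$, whose faces have lengths and heights
$(t,h)$ given by a Poisson process on $(0,\infty)^2$ with intensity
$t^{-1}dt\,\Pb(X_t\in dh)$.
\end{theorem}

It is convenient to index the faces by their slopes. Since $\psi_a'$ is CM and
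$\psi_a'(0+)=1/a$, there is a probability measure $\nu_a$ on $[0,\infty)$ with
\begin{equation}\label{eq:nu}
\int e^{-qt}\,\nu_a(dt)=a\psi_a'(q).
\end{equation}
It is weakly continuous in $a$, and its mean is $\sigma^2/a^2$.

\begin{lemma}\label{lem:slopes}
Let $\{(A_j,T_j)\}$ be a Poisson process on $(0,\infty)\times[0,\infty)$ with
intensity $a^{-1}da\,\nu_a(dt)$. Then $(M(a))_{a>0}$ is distributed as
$(\sum_j(A_j-a)^+T_j)_{a>0}$. Hence we may take
\begin{equation}\label{eq:sum}
Q^{(i)}=\sum_jw_i(A_j)T_j,\qquad w_i(a)=(a-a_i)^+-(a-a_{i-1})^+\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
A line lies above $X$ if and only if it lies above the concave majorant of $X$. So
$M(a)$ is the sum of $(h-at)^+=(h/t-a)^+t$ over the faces. Let $\mu$ be the image
of the intensity in Thm.~\ref{thm:faces} under $(t,h)\mapsto(h/t,t)$. Points with
$T_j=0$ contribute nothing, so it suffices to show that
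$\mu(da,dt)=a^{-1}da\,\nu_a(dt)$ on $(0,\infty)^2$.

For $q>0$, Thm.~\ref{thm:Kendall} gives
\[
\int_0^\infty e^{-qt}\,\Pb(X_t<at)\,dt
=\int_0^\infty\frac{\E[\tau_xe^{-q\tau_x}]}{x}\,dx=\frac{\psi_a'(q)}{\psi_a(q)} .
\]
Differentiating $a\psi_a(q)+\phi(\psi_a(q))=q$ in $a$, we find
\begin{equation}\label{eq:burgers}
\partial_a\psi_a=-\psi_a\psi_a' .
\end{equation}
Therefore $\partial_a(\psi_a'/\psi_a)=(\partial_a\log\psi_a)'=-\psi_a''$, and for
$0<b<c$,
\[
\int_{[b,c)\times(0,\infty)}te^{-qt}\,d\mu
=\int_0^\infty e^{-qt}\,\Pb(bt\le X_t<ct)\,dt
=-\int_b^c\psi_a''(q)\,da
=\int_b^c\frac{da}a\int te^{-qt}\,\nu_a(dt).
\]
Uniqueness of Laplace transforms completes the proof.
\end{proof}

\section{Input processes with finite variance}\label{sec:finvar}
In this section $\sigma^2<\infty$. We first describe the Brownian network and then
couple it with a general one. After that we compare two general inputs, and we
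apply the comparison to Regime II.

\subsection{Brownian input}\label{sec:BM}
Let $M_B$ and $\Q_B$ be given by \eqref{eq:Q} for the input $\sigma W$, where $W$
is a standard Brownian motion. The exponent is $\frac12\sigma^2s^2$, and the
transform in \eqref{eq:nu} equals $(1+2\sigma^2q/a^2)^{-1/2}$. So
Lemma~\ref{lem:slopes} reduces to Groeneboom's description \cite{Gro}:
\[
M_B(a)=\sigma^2\sum_j\frac{(A_j-a)^+}{A_j^2}\,Z_j^2 ,
\]
where the $Z_j$ are independent standard normal variables, independent of the
slopes. By \eqref{eq:scale} the law of $\e\Q_{B,\e}$ does not depend on $\e$. This
law is the Regime II limit of $\e\Q_\e$ for every input with variance $\sigma^2$
\cite{KBM,DKM}. In other words, $\Q_B$ is the Regime II approximation of $\Q$.

\subsection{General input}
The following is our main result.

\begin{proposition}\label{prop:main}
Let $J$ be an input with variance $\sigma^2<\infty$. Then $M$ and $M_B$ can be
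defined on one probability space so that $\E[M(a)\mid M_B]=M_B(a)$ almost surely
for each $a>0$, where we condition on the whole function $M_B$. For every $n$ and
all $a_1>\dots>a_n>0$, this coupling has the following properties.
\begin{enumerate}
\item[(i)] $\E[\Q\mid\Q_B]=\Q_B$. In particular $\Q_B\cx\Q$.
\item[(ii)] If $\kappa_3=\int y^3\,\Pi(dy)<\infty$, then for $i=1,\dots,n$,
\begin{equation}\label{eq:mse}
\frac{\E\big(Q^{(i)}-Q_B^{(i)}\big)^2}{(\E Q^{(i)})^2}
=\frac{4\kappa_3}{3\sigma^4}\,a_i .
\end{equation}
\end{enumerate}
\end{proposition}

The proof rests on a lemma that does not need finite variance, and that we will
use again in Section~\ref{sec:heavy}. Objects that belong to a second input carry
a tilde.

\begin{lemma}\label{lem:stretch}
Suppose that two inputs satisfy $\phi'=\tilde\phi'\circ\theta$, where $\theta$ is
a Bernstein function with $\theta'(0+)=1$. For $a>0$ put
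$\beta_a=\tilde\phi_a\circ\theta\circ\psi_a$. Then $\beta_a$ is a Bernstein
function, and
\begin{equation}\label{eq:key}
\beta_a'=\theta'\circ\psi_a,\qquad \psi_a'=\tilde\psi_a'\circ\beta_a .
\end{equation}
Moreover, there is a coupling in which $\E[M(a)\mid\tilde M]=\tilde M(a)$ for each
$a>0$, and $\E[\Q\mid\tilde\Q]=\tilde\Q$ for all spare capacities.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stretch}]
Adding $a$ to both sides of the hypothesis gives
$\phi_a'=\tilde\phi_a'\circ\theta$. Hence
\[
\tilde\phi_a'\big(\theta(\psi_a(q))\big)=\phi_a'(\psi_a(q))=\frac1{\psi_a'(q)} .
\]
By the chain rule, $\beta_a'=\theta'\circ\psi_a$. This is a CM function of a
Bernstein function, so it is CM. As $\beta_a(0)=0$, the function $\beta_a$ is
Bernstein, and $\beta_a'(0+)=1$. Next,
$\tilde\psi_a\circ\beta_a=\theta\circ\psi_a$, so that
\[
\tilde\psi_a'(\beta_a(q))
=\frac1{\tilde\phi_a'\big(\theta(\psi_a(q))\big)}=\psi_a'(q).
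\]
This proves \eqref{eq:key}.

Now take a Poisson process $\{(A_j,\tilde T_j)\}$ with intensity
$a^{-1}da\,\tilde\nu_a(dt)$, and let $\mathcal F$ be the $\sigma$-field that it
generates. Given $\mathcal F$, choose independent marks $T_j\ge0$ with
\begin{equation}\label{eq:marks}
\E[e^{-qT_j}\mid\mathcal F]=\exp\big(-\tilde T_j\,\beta_{A_j}(q)\big).
\end{equation}
Thus $T_j$ is the value at time $\tilde T_j$ of a subordinator with exponent
$\beta_{A_j}$. The marking kernel is measurable because $e^{-t\beta_a(q)}$ is
continuous in $(a,t)$. By \eqref{eq:nu} and \eqref{eq:key},
\[
\int e^{-t\beta_a(q)}\,\tilde\nu_a(dt)=a\tilde\psi_a'(\beta_a(q))=a\psi_a'(q).
\]
The marking theorem now shows that $\{(A_j,T_j)\}$ is a Poisson process with
intensity $a^{-1}da\,\nu_a(dt)$.

Define $M$ and $\tilde M$ from these two processes as in Lemma~\ref{lem:slopes}.
Since $\beta_a'(0+)=1$, we have $\E[T_j\mid\mathcal F]=\tilde T_j$. All terms in
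the sums are nonnegative, so $\E[M(a)\mid\mathcal F]=\tilde M(a)$ and
$\E[Q^{(i)}\mid\mathcal F]=\tilde Q^{(i)}$. Both $\tilde M$ and $\tilde\Q$ are
$\mathcal F$-measurable, and the tower property gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
For the Brownian input, $\tilde\phi'(s)=\sigma^2s$. By \eqref{eq:phiprime}, the
function $\theta=\phi'/\sigma^2$ is Bernstein with $\theta'(0+)=1$. So
Lemma~\ref{lem:stretch} provides the coupling, and Jensen's inequality completes
the proof of (i).

For (ii), note that \eqref{eq:key} gives $-\beta_a''(0+)=\kappa_3/(\sigma^2a)$.
By \eqref{eq:marks},
\[
\Var(T_j\mid\mathcal F)=\frac{\kappa_3\tilde T_j}{\sigma^2A_j}.
\]
The $T_j$ are conditionally independent, and $\tilde\nu_a$ has mean
$\sigma^2/a^2$. From \eqref{eq:sum}, Campbell's formula and an integration by
parts, we obtain
\[
\E\big(Q^{(i)}-Q_B^{(i)}\big)^2
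=\kappa_3\int_0^\infty\frac{w_i(a)^2}{a^4}\,da
=\frac{2\kappa_3}3\int_{a_i}^{a_{i-1}}\frac{a-a_i}{a^3}\,da
=\frac{\kappa_3}{3a_i}\Big(1-\frac{a_i}{a_{i-1}}\Big)^2 .
\]
By Thm.~\ref{thm:PK}, $\E Q^{(i)}=\frac{\sigma^2}{2a_i}(1-a_i/a_{i-1})$. Dividing
gives \eqref{eq:mse}.
\end{proof}

\begin{example}\label{ex:KBM}
The finite-variance experiments in \cite{KBM} use Poisson arrivals of rate $1$ and
exponential jobs of mean $1$. Then $\sigma^2=2$ and $\kappa_3=6$, and node $i$ has
load $\rho_i=1/(1+a_i)$. Part (i) shows that
\[
\int_x^\infty\Pb(Q_B^{(2)}>y)\,dy\le\int_x^\infty\Pb(Q^{(2)}>y)\,dy,\qquad x\ge0,
\]
with equality at $x=0$. So any overestimate of the tail must be made up for at
higher levels, as in the pattern described in the introduction. For $i=2$ the
ratio in \eqref{eq:mse} equals $2(1-\rho_2)/\rho_2$, whatever the value of
$\rho_1$. This accounts for the accuracy of Regime II when the upstream load is
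low.
\end{example}

\begin{remark}
In the tree networks of \cite{DKM}, the workload vector is a linear function of
finitely many values of $M$; see Eqn.~(1) there. Part (i) therefore holds for
those networks too.
\end{remark}

\begin{remark}
The measure $\nu_a$ is the law of the last passage time
$G_a=\sup\{t:X_t\ge at\}$ \cite{CY}. The proof shows that $a^2G_a/\sigma^2$ is
distributed as a subordinator with unit mean rate, evaluated at an independent
$\chi_1^2$ time. In particular it dominates $\chi^2_1$ in the convex order.
\end{remark}

\subsection{Comparing two inputs}
One might expect Proposition~\ref{prop:main} to be a case of a wider principle,
namely that at a fixed variance smaller jumps give less variable workloads. We
show that this principle is true for each workload separately, and false for the
vector. To measure the size of the jumps, let
\[
K(x)=\int_x^\infty(y-x)^2\,\Pi(dy),\qquad x>0 .
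\]
For the first node, comparisons of the next kind go back to \cite{Harrison}. The
new part concerns the nodes $i\ge2$.

\begin{proposition}\label{prop:marg}
Consider two inputs with the same variance $\sigma^2<\infty$. Then
$\tilde Q^{(i)}\cx Q^{(i)}$ holds for all $i$ and all spare capacities if and only
if $\tilde K(x)\le K(x)$ for all $x>0$.
\end{proposition}

\begin{proof}
The means agree by Thm.~\ref{thm:PK}, so we can use Lemma~\ref{lem:cx}. Taylor's
formula gives
$e^{-sy}-1+sy=\frac12s^2y^2-\frac12s^3\int_0^ye^{-sx}(y-x)^2\,dx$. Hence
\[
\tilde\phi(s)-\phi(s)=s^3h(s),\qquad
h(s)=\frac12\int_0^\infty e^{-sx}\big(K(x)-\tilde K(x)\big)\,dx .
\]
The function $K-\tilde K$ is bounded and continuous, so it is nonnegative if and
only if $h$ is CM.

Let $L$ and $\tilde L$ be the transforms of $M(a)$ and $\tilde M(a)$. By
Thm.~\ref{thm:PK},
\[
\frac{a\,(L(s)-\tilde L(s))}{s^2}=L(s)\tilde L(s)h(s).
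\]
If $h$ is CM then so is the right-hand side, which settles $i=1$. Conversely,
suppose that $\tilde M(a)\cx M(a)$ for all $a$. Then the right-hand side is CM,
and so is its limit $h$ as $a\to\infty$.

It remains to treat $i\ge2$ when $h$ is CM. Write $a=a_{i-1}$, $b=a_i$ and
$\delta=a-b$. For $0\le u\le1$, the function $\phi^u=(1-u)\tilde\phi+u\phi$ is the
exponent of an input. Let $\psi^u_a$ be the inverse of $as+\phi^u(s)$, and put
$z=\psi_a^u(\delta s)$. The workload at node $i$ for this input has transform
\[
L_u(s)=\frac b\delta\,\frac z{s-z}.
\]
Differentiating $az+\phi^u(z)=\delta s$ in $u$ gives
$\partial_uz=z^3h(z)\,(\psi_a^u)'(\delta s)$. Therefore
\[
\frac{\partial_uL_u(s)}{s^2}
=\frac b\delta\,\frac{\partial_uz}{s(s-z)^2}
=\frac\delta b\cdot L_u(s)^2\cdot\frac zs\cdot h(z)\cdot(\psi_a^u)'(\delta s).
\]
Since $z$ is a Bernstein function of $s$, every factor on the right is CM in $s$.
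Integrating over $u$ shows that $(L_1(s)-L_0(s))/s^2$ is CM, as required.
\end{proof}

\begin{corollary}\label{cor:marg}
Let $J$ be an input with variance $\sigma^2<\infty$.
\begin{enumerate}
\item[(i)] If $0<\tilde\e<\e$, then
$\tilde\e\,Q^{(i)}_{\tilde\e}\cx\e\,Q^{(i)}_\e$ for each $i$.
\item[(ii)] Suppose that the jumps of $J$ are at most $d$. Let $\Q_D$ be the
workload vector for jobs of size $d$ arriving at Poisson rate $\sigma^2/d^2$. Then
$Q_B^{(i)}\cx Q^{(i)}\cx Q_D^{(i)}$ for each $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
The input $X^\e$ in \eqref{eq:scale} has variance $\sigma^2$, and its function $K$
is $x\mapsto K(x/\e)$. This is nondecreasing in $\e$, which gives (i). For (ii),
we have $(y-x)^+\le y(1-x/d)^+$ when $y\le d$. Hence
$0\le K(x)\le\sigma^2d^{-2}((d-x)^+)^2$.
\end{proof}

We now show that the upper bound in (ii) has no counterpart for vectors.

\begin{proposition}\label{prop:counter}
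Let $N$ and $N'$ be unit-rate Poisson processes and $W$ a standard Brownian
motion, all independent. Put $X^0_t=N_t-t$ and
\[
\tilde X_t=X_t^0+\sqrt\eta\,W_t,\qquad X_t=X_t^0+N'_{\eta t}-\eta t .
\]
Take $n=2$, $a_1=2$ and $a_2=1$. Then $\tilde Q^{(i)}\cx Q^{(i)}$ for $i=1,2$.
However, for all small $\eta>0$,
\[
\E\big|\tilde Q^{(1)}+3\tilde Q^{(2)}-1\big|>\E\big|Q^{(1)}+3Q^{(2)}-1\big| .
\]
\end{proposition}

\begin{proof}
The first claim is Corollary~\ref{cor:marg}(ii) with $d=1$. Let $P$ be either of
the two perturbations of $X^0$. Let $M^P$ and $M^0$ be the suprema in \eqref{eq:Q}
for $X^0+P$ and $X^0$. The linear combination of workloads in the statement is
$Z^P=3M^P(1)-2M^P(2)$, and we define $Z^0$ in the same way.

Let $g_a$ be the first time at which $X^0_t-at$ attains its supremum. Since
$M^0(a/2)\ge ag_a/2$, we have $\E g_a<\infty$. By independence, $\E P_{g_a}=0$.
The variable $M^P(a)-M^0(a)-P_{g_a}$ is nonnegative, and by Thm.~\ref{thm:PK} its
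mean is $\eta/(2a)$. Consequently
\[
\E|Z^P-1|=\E\big|Z^0-1+3P_{g_1}-2P_{g_2}\big|+O(\eta).
\]
For the Poisson perturbation we have $\E|P_{g_a}|\le2\eta\,\E g_a$. The right-hand
side is then $\E|Z^0-1|+O(\eta)$.

For the Brownian perturbation, let $\Omega_0$ be the event that $N$ first jumps at
a time $g<1/3$, and that $N_t-2t$ never exceeds its value at $g$ afterwards. This
event has positive probability. On it, $g_1=g_2=g$ and $Z^0=3(1-2g)-2(1-3g)=1$.
Off $\Omega_0$ we apply Jensen's inequality conditionally on $N$. This yields
\[
\E|Z^P-1|\ge\E|Z^0-1|+\sqrt\eta\;\E\big[|W_g|;\Omega_0\big]-O(\eta).
\]
The term of order $\sqrt\eta$ is positive, and the claim follows.
\end{proof}

\subsection{Joint monotonicity for exponential jobs and gamma input}
In view of Proposition~\ref{prop:counter}, a vector version of
Corollary~\ref{cor:marg}(i) needs a separate argument. We have one under an
additional assumption. Define
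\[
H_a(s)=-\phi'''(s)\,\frac{2\phi_a(s)-as}{\phi_a(s)\phi_a'(s)} .
\]

\begin{proposition}\label{prop:mono}
Let $J$ be an input with $\sigma^2<\infty$ such that $H_a$ is CM for every $a>0$.
Then, for every $n$ and all $\gamma_1>\dots>\gamma_n>0$,
\begin{equation}\label{eq:mono}
\tilde\e\,\Q_{\tilde\e}\cx\e\,\Q_\e,\qquad0<\tilde\e<\e .
\end{equation}
The assumption holds for compound Poisson input with exponential jobs. The
conclusion \eqref{eq:mono} also holds when $J$ is a gamma process.
\end{proposition}

\begin{proof}
Let $G_a$ have law $\nu_a$. We first show that $a^2G_a$, which has mean
$\sigma^2$, is nondecreasing in $a$ in the convex order. Its transform is
$F(a,q)=a\psi_a'(a^2q)$. Put $v=a^2q$. From \eqref{eq:burgers} and
$\psi_a''=-\phi''(\psi_a)(\psi_a')^3$, we obtain
\[
\partial_aF(a,q)=\psi_a'(v)-a\psi_a'(v)^2+\big(2v-a\psi_a(v)\big)\psi_a''(v)
=\psi_a'(v)^3D_a(\psi_a(v)),
\]
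where
\[
D_a(s)=\phi_a'(s)^2-a\phi_a'(s)-\big(2\phi_a(s)-as\big)\phi''(s).
\]
We have $D_a(0+)=0$ and $D_a'=-(2\phi_a-as)\phi'''=\phi_a\phi_a'H_a$. It follows
that $D_a(\psi_a(v))=\int_0^vxH_a(\psi_a(x))\,dx$, and so
\[
\frac{\partial_aF(a,q)}{q^2}
=a^4\,\psi_a'(a^2q)^3\int_0^1u\,H_a\big(\psi_a(ua^2q)\big)\,du .
\]
The right-hand side is CM in $q$. Integrating in $a$ and applying
Lemma~\ref{lem:cx} gives the monotonicity of $a^2G_a$.

The intensity $da/a$ is invariant under scaling. By Lemma~\ref{lem:slopes},
$\e\Q_\e$ is therefore distributed as $\sum_j\mathbf w(A_j)T_j^\e$. Here
$\mathbf w=(w_1,\dots,w_n)$ is formed with the $\gamma_i$ in place of the $a_i$,
and given the slopes, the $T_j^\e$ are independent and distributed as
$\e^2G_{\e A_j}$. Each of these laws is nondecreasing in $\e$ in the convex order.

Restrict the sum to the finitely many slopes in $(\gamma_n,k]$. Conditioning on
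the slopes and replacing one term at a time proves \eqref{eq:mono} for the
restricted sums. These converge in $L^1$ as $k\to\infty$, so the inequality passes
to the limit for Lipschitz convex functions. Every convex function is an
increasing limit of such functions, and \eqref{eq:mono} follows.

In the two examples, a change of the units of time and work allows us to set all
parameters equal to $1$. For exponential jobs, $\phi(s)=s^2/(1+s)$. With
$z=1/(1+s)$ and $\rho=1/(1+a)$,
\[
H_a(s)=\frac{6\rho z^4(1+\rho-2\rho z)}{(1-\rho z)(1-\rho z^2)}
=6\rho z^3\left(\frac{\rho z}{1-\rho z}
+\frac{1-\sqrt\rho}2\,\frac z{1-\sqrt\rho\,z}
+\frac{1+\sqrt\rho}2\,\frac z{1+\sqrt\rho\,z}\right).
\]
This is CM, because $z/(1-cz)=1/(s+1-c)$ is CM for every $c<1$.

For the gamma process, $\phi(s)=s-\log(1+s)$. The exponent of $X^\e$ then has
derivative $\theta_\e(s)=s/(1+\e s)$. Since
$\theta_\e=\theta_{\tilde\e}\circ\theta_{\e-\tilde\e}$, Lemma~\ref{lem:stretch}
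applies with $\theta=\theta_{\e-\tilde\e}$ and gives \eqref{eq:mono}.
\end{proof}

By Strassen's theorem \cite{Strassen}, \eqref{eq:mono} means that along any
sequence $\e_k\downarrow0$ the vectors $\e_k\Q_{\e_k}$ can be realized as a
reverse martingale.

\section{Heavy-tailed input}\label{sec:heavy}
Suppose now that $\phi(s)$ is asymptotic to a multiple of $s^\alpha$ as
$s\downarrow0$, where $1<\alpha<2$. The Regime II limit of
$\e^{1/(\alpha-1)}\Q_\e$ is then the workload vector of a tandem with
$\alpha$-stable input \cite[Thm.~3.2]{DKM}. The workloads have infinite means.
They are nonnegative, however, so their conditional expectations are well defined.

\begin{proposition}\label{prop:stable}
Let $1<\alpha<2$, $\sigma_0=0$ and $\Pi(dy)=y^{-1-\alpha}\ell(y)\,dy$, where
$\ell\ge0$ is nondecreasing with limit $c\in(0,\infty)$. Let $\Q_S$ be the
workload vector for the stable input with L\'evy measure $cy^{-1-\alpha}dy$. Then
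there is a coupling in which
\[
\E[\Q\mid\Q_S]=\Q_S
\]
for every $n$ and all spare capacities. In particular $\E f(\Q_S)\le\E f(\Q)$ for
every continuous convex $f:[0,\infty)^n\to[0,\infty)$.
\end{proposition}

\begin{proof}
Put $p=\alpha-1\in(0,1)$. The stable input has $\tilde\phi'(s)=Cs^p$, with
$C=c\,\Gamma(1-p)/p$. By Lemma~\ref{lem:stretch} and Jensen's inequality, it
suffices to show that $\theta=(\phi'/C)^{1/p}$ is a Bernstein function with
$\theta'(0+)=1$. This is not automatic, because $1/p>1$.

We have $\theta(0)=0$ and
\begin{equation}\label{eq:theta}
\theta'(s)=\frac1{p\,C^{1/p}}\,k_1(s)^{1/p-1}\,k_2(s),\qquad
k_1(s)=s^{-p}\phi'(s),\quad k_2(s)=s^{1-p}\phi''(s).
\end{equation}
There is a measure $m$ on $[0,\infty)$ of total mass $c$ such that
$\ell(y)=m([0,y])$ for almost all $y$. Substituting this in \eqref{eq:phiprime}
and its derivative gives
\[
k_1(s)=\int m(dx)\int_{sx}^\infty(1-e^{-y})\,y^{-1-p}\,dy,\qquad
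k_2(s)=\int m(dx)\int_{sx}^\infty e^{-y}y^{-p}\,dy .
\]
Hence $k_1(0+)=C$ and $k_2(0+)=pC$, so that $\theta'(0+)=1$.

The inner integral in $k_2$ is positive, and its derivative in $s$ is
$-x^{1-p}s^{-p}e^{-sx}$. It is therefore CM, and so is $k_2$. For $k_1$ we find
\[
-\frac{k_1'(s)}{k_1(s)}
=\frac1{\phi'(s)}\int_{(0,\infty)}\frac{1-e^{-sx}}s\,x^{-p}\,m(dx).
\]
The integral is finite, since $(1-e^{-sx})x^{-p}\le s^p$. Both factors on the
right are CM. By Thm.~\ref{thm:CM}(iii), every positive power of $k_1$ is CM. So
$\theta'$ is CM by \eqref{eq:theta}.
\end{proof}

\begin{example}
Take Poisson arrivals of rate $\lambda$ and Pareto jobs $B$, with
$\Pb(B>y)=(y/y_0)^{-\alpha}$ for $y\ge y_0$. Then
$\ell(y)=\lambda\alpha y_0^\alpha\mathbf 1_{\{y\ge y_0\}}$. If instead
$\Pb(B>y)=(1+y/y_0)^{-\alpha}$, then
$\ell(y)=\lambda\alpha y_0^\alpha(y/(y+y_0))^{1+\alpha}$.
Proposition~\ref{prop:stable} applies in both cases, for every $\alpha\in(1,2)$.
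\end{example}

\begin{remark}
Tail asymptotics alone are not enough. Suppose that $\ell$ is bounded and tends to
$c$, but that $\ell>c$ everywhere. Then $\phi(s)>\tilde\phi(s)$ for $s>0$, and
Thm.~\ref{thm:PK} gives $\E e^{-sQ^{(1)}}<\E e^{-sQ_S^{(1)}}$. So the conclusion
of Proposition~\ref{prop:stable} fails.
\end{remark}

\section{Discussion and concluding remarks}\label{sec:disc}
For spectrally positive input with finite variance, the Regime II approximation
has an exact meaning at every load. It is a conditional mean of the true workload
vector. The true vector is recovered by stretching the faces of the Brownian
concave majorant independently, without changing their slopes. Among all such
inputs with a given mean and variance, Brownian motion thus minimizes every convex
cost of the network. Examples are the expected largest workload, and the expected
total excess over given buffer levels.

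Two questions remain open. We have proved \eqref{eq:mono} coordinatewise for all
inputs with finite variance, but for the vector only under the assumptions of
Proposition~\ref{prop:mono}. We know of no counterexample in general. By the proof
of that proposition, it would suffice to show that $a^2G_a$ is always
nondecreasing in $a$ in the convex order.

The second question is to characterize the pairs of inputs for which
$\tilde\Q\cx\Q$ in every tandem. For finite variance, the factorization in
Lemma~\ref{lem:stretch} is sufficient. The condition $\tilde K\le K$ is necessary,
but by Proposition~\ref{prop:counter} it is not sufficient.

\appendix
\section{Useful results on complete monotonicity}\label{app}
A smooth function $f$ on $(0,\infty)$ is CM if $(-1)^kf^{(k)}\ge0$ for all
$k\ge0$. The following facts are standard; see \cite[Chs.~1, 3 and 5]{SSV}.

\begin{theorem}\label{thm:CM}
\begin{enumerate}
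\item[(i)] The CM functions are the finite Laplace transforms of positive measures
on $[0,\infty)$. They are closed under sums, products, convergent mixtures and
finite pointwise limits.
\item[(ii)] The Bernstein functions are the Laplace exponents of subordinators. If
$g\not\equiv0$ is Bernstein and $f$ is CM, then $f\circ g$ and $g(s)/s$ are CM. In
particular $1/g$ is CM.
\item[(iii)] If $f>0$ and $-f'/f$ is CM, then $f^c$ is CM for every $c>0$.
\end{enumerate}
\end{theorem}

We also use the following well-known test.

\begin{lemma}\label{lem:cx}
Let $Z$ and $\tilde Z$ be nonnegative random variables with the same finite mean.
Then $\tilde Z\cx Z$ if and only if $(\E e^{-sZ}-\E e^{-s\tilde Z})/s^2$ is CM.
\end{lemma}

\begin{proof}
The function in question is the Laplace transform of the continuous function
$x\mapsto\E(x-Z)^+-\E(x-\tilde Z)^+$. It is CM exactly when the latter is
nonnegative. For equal means, this is the usual criterion for the convex order.
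\end{proof}

\end{document}
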